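# The Cost of Exact Tree Packings in Node Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Moss and Rabani showed that node weights obeying natural cut conditions are, within a factor of $O(\log n)$ at every node, the inclusion probabilities of a random connected set containing the root. We ask whether this packing theorem can be made exact by replacing the cut conditions with some other tractable convex condition. Such a condition has *loss* $\alpha$ if the indicator vector of each connected set satisfies it after its entries are reduced by factors of at most $\alpha$.

Assuming that 3SAT needs randomized time $2^{N^{\Omega(1)}}$, we prove that every exact packing theorem whose condition can be optimized over in quasi-polynomial time has loss $n^{\Omega(\log\log\log n/\log\log n)}$. This holds already for sets of logarithmic depth. For such sets we match the bound, up to the constant in the exponent, by a linear program of quasi-polynomial size. A bound of $n^{\Omega(1/\log\log n)}$ holds under the same assumption if a constant factor error is tolerated, and holds unconditionally for exact linear programs of quasi-polynomial size. The matching bounds extend to truthful-in-expectation mechanisms for additive valuations of mixed sign.

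## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and a root $r$. A *tree* is a connected set of nodes $T$ containing $r$. Its *depth* is the largest hop distance from $r$ in $G[T]$, and $\chi^T$ is its indicator vector. A *packing* is a probability distribution over trees. Its *load vector* is $\ell(v)=\Pr[v\in T]$.

Moss and Rabani (2007) base their algorithms for the budget and quota problems on a packing theorem. Let $d\in[0,1]^V$ have $d(r)=1$, and suppose that every node cut separating a node $v$ from $r$ has weight at least $d(v)$. Then a packing with $d/O(\log n)\le\ell\le d$ can be found in polynomial time. The prize collecting algorithm used in their proof has a flaw, which Könemann, Sadeghian, and Sanità (2013) repaired.

The theorem extends the decomposition method of Carr and Vempala (2000), but it gives up one property. For downward closed problems, that method can produce probabilities *equal* to a scaled fractional solution, because surplus elements can be deleted. This equality underlies the truthful mechanisms of Lavi and Swamy (2011). Deleting a node from a tree, however, may disconnect other nodes. We study what it costs to recover equality when the cut conditions may be replaced by any convex condition.

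A *packing scheme* with *window* $\omega$ and *loss* $\alpha$ assigns to every rooted graph a compact convex set $K\subseteq\{x\in[0,1]^V : x(r)=1\}$ with two properties.

- **(P1)** For every $x\in K$ there is a packing with $x/\omega\le\ell\le x$.
- **(P2)** For every tree $T$ there is an $x^T\in K$ with $\chi^T/\alpha\le x^T\le\chi^T$.

The scheme is *exact* if $\omega=1$. It is a scheme *for depth $D$* if (P2) is required only for trees of depth at most $D$.

The *running time* of a scheme is the time needed to approximate $\max_{x\in K}w\cdot x$ from below within an additive $1/(4n)$, for rational weights $w(v)$ of $O(\log n)$ bits. Our lower bounds do not require the scheme to construct its packings. In these terms, Moss and Rabani give a polynomial time scheme with window $O(\log n)$ and loss $1$.

Logarithms are to base 2, and quasi-polynomial means $2^{(\log n)^{O(1)}}$. We write
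$$\lambda(n)=\frac{\log\log\log n}{\log\log n}.$$
*Hypothesis H* says that for some $\gamma>0$, 3SAT on formulas of size $N$ has no bounded-error randomized algorithm running in time $O(2^{N^\gamma})$. It follows from the randomized exponential time hypothesis.

Our lower bounds hold for infinitely many $n$. Their hidden constants may depend on the window and on the exponent in the time or size bound. They are stated for depth $\log n$, so they apply to unrestricted schemes as well.

**Theorem 1.** Consider exact packing schemes for depth $\log n$.

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time scheme has loss $(\log n)^{O(1)}$.
2. Under Hypothesis H, every quasi-polynomial time scheme has loss $n^{\Omega(\lambda(n))}$.

For logarithmic depth, the exponent in part 2 is optimal up to a constant.

**Theorem 2.** Let $D\ge1$ and $b\ge2$ be integers, and let $L=\lfloor\log_b n\rfloor+1$. There is an exact scheme for depth $D$ with loss $(e^4\max\{4,D/L\})^L$, given by a linear program of size $n^{O(bDL)}$. Its packings can be sampled in expected time polynomial in that size. In particular, for $D=O(\log n)$ there is an exact quasi-polynomial time scheme with loss $n^{O(\lambda(n))}$.

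A slightly weaker lower bound holds for any constant window. For exact linear programs, it holds without a complexity assumption.

**Theorem 3.** A packing scheme for depth $\log n$ has loss $n^{\Omega(1/\log\log n)}$ in each of the following cases:

1. Hypothesis H holds, the window is a constant, and the running time is quasi-polynomial;
2. the scheme is exact, and each $K$ is the projection of a polyhedron described by quasi-polynomially many inequalities.

Our last result concerns mechanisms. Each agent privately holds an additive valuation of the nodes, positive for a profit and negative for a cost. A mechanism selects a tree and charges payments. It is *truthful in expectation* if honest reporting maximizes each agent's expected value minus payment.

Let $w=w^+-w^-$ be the sum of the valuations, split into positive and negative parts. The maximum of $w(T)$ admits no finite polynomial time approximation unless $\mathrm P=\mathrm{NP}$ (see Bateni, Hajiaghayi, and Liaghat (2013)). We therefore discount the profits. A mechanism has *loss $\alpha$ for depth $D$* if its expected welfare is at least
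$$\beta(w)=\max\{w^+(T)/\alpha-w^-(T) : T\text{ is a tree of depth at most }D\}.$$
Without incentives, loss $O(\log n)$ is achievable in polynomial time for all depths. One maximizes $w^+\cdot d/\alpha-w^-\cdot d$ subject to the cut conditions and applies the packing theorem.

**Theorem 4.** Both parts of Theorem 1 hold, under the same assumptions, for truthful-in-expectation mechanisms, even with one agent. Conversely, for depth $O(\log n)$ there is a quasi-polynomial time truthful-in-expectation mechanism with loss $n^{O(\lambda(n))}$.

The closest earlier lower bound is that of Kortsarz and Nutov (2009). They show that the budget problem is $\Omega(\log\log n)$-hard to approximate, even with a constant budget violation, unless NP has quasi-polynomial algorithms. By the averaging argument of Moss and Rabani, a scheme that constructs its packings gives an $O(\omega\alpha)$ approximation for that problem. Thus their result implies $\omega\alpha=\Omega(\log\log n)$. We know of no stronger previous bound for exact schemes.

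In mechanism design, Dughmi, Roughgarden, and Yan (2011) optimize over the outputs of a rounding algorithm to handle coverage valuations. Dughmi and Vondrák (2011) and Dobzinski and Vondrák (2012) prove lower bounds for truthfulness in expectation with submodular valuations. We borrow from these two papers the idea of accumulating small losses over many related inputs, and the link between truthfulness and optimization over a fixed range. Our valuations are additive, and the difficulty comes from connectivity.

The proof of Theorem 1 exploits the fact that $x^T$ does not depend on the objective. If the loss is small, then $x^T$ decays slowly somewhere along a deep tree $T$. We hide a hard instance at that place.

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Sections 4 and 5 prove Theorems 3 and 4, respectively.

## 2 The Lower Bound

We prove the bound for a more general object. An *estimator with loss $\alpha$* is a randomized algorithm that receives $G$ and $w$ and returns a number $Y$ such that:

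- **(E1)** $Y\le\max_T w(T)$ always;
- **(E2)** for each tree $T$ of depth at most $\log n$ there is a vector $x^T$, independent of $w$, with $\chi^T/\alpha\le x^T\le\chi^T$ and $\mathbb E[Y]\ge w\cdot x^T-1/(4n)$ for all inputs $w$.

An exact scheme for depth $\log n$ is an estimator, by (P1) and (P2).

### 2.1 The Reduction

We need hardness of independent set when the degree bound grows slowly. This follows from the derandomized product of Alon, Feige, Wigderson, and Zuckerman (1995). We include the argument to fix the parameters.

**Lemma 5.** There are constants $\epsilon\in(0,1)$ and $t_0$ and a polynomial time reduction with the following property. Given a 3SAT formula of size $N$ and an integer $t_0\le t\le N$, it outputs a graph $F$ of maximum degree at most $t$ and an integer $j$, with $N\le k=t^j\le N^{O(1)}$. If the formula is satisfiable, then $F$ has an independent set of size $k$. Otherwise, every independent set has size at most $\theta k$, where $\theta=1/\lfloor t^\epsilon\rfloor$.

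**Proof.** By the PCP theorem (in the form given by Feige (1998)), we obtain a 3CNF formula with $M$ clauses in which each variable occurs five times. It is satisfiable if the input is. Otherwise, no assignment satisfies more than a $1-\eta$ fraction of its clauses, where $\eta>0$ is a constant.

Place on the clauses a $d_0$-regular expander, with $d_0$ constant, whose nontrivial normalized eigenvalues have absolute value at most $1/2$. It has $k_0=Md_0^{q-1}$ walks on $q$ vertices. Let $F_0$ have a vertex for each pair consisting of a walk and an assignment to the variables of its clauses that satisfies those clauses. Two vertices are adjacent if they disagree on a variable. The degree is at most $15q^2d_0^{q-1}7^q\le c_0^q$ for a constant $c_0$. Take $q=\lfloor\log_{c_0}t\rfloor$.

A satisfying assignment gives an independent set of size $k_0$. Conversely, an independent set uses distinct walks, and one assignment satisfies all clauses on these walks. In the unsatisfiable case, the expander walk bound therefore limits its size to $(1-\eta/2)^{q-1}k_0$.

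Let $j$ be minimal with $t^j\ge\max\{k_0,N\}$, and let $F$ consist of $\lceil k/k_0\rceil$ disjoint copies of $F_0$. For small $\epsilon$ and large $t_0$ we have $2(1-\eta/2)^{q-1}\le t^{-\epsilon}\le\theta$. ∎

Let $N$ be large, and apply the lemma with $t=\lfloor\sqrt{\log N}\rfloor$. Then $j\ge t^2/\log t\ge t\ln t$, so
$$(1-1/t)^j\le\theta. \tag{1}$$
Let $Q\ge1$ be an integer parameter, and put $H=2Qj$. Let $B$ be the complete $t$-ary tree with levels $0,\dots,H$.

For each $j\le i<H$ we build a graph $\Gamma_i$ from $B$.

1. Fix a vertex $z$ at level $i-j$. Delete its descendants at levels $i$ and greater.
2. Add a *set vertex* for each vertex of $F$. Join it to every descendant of $z$ at level $i-1$.
3. For each edge of $F$, add an *element vertex* adjacent to the two corresponding set vertices. Add further element vertices, each adjacent to one set vertex, until every set vertex has exactly $t$ elements.
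4. Make every element vertex the root of its own complete $t$-ary tree of depth $H-i-1$.

Since $|B|\le2k^{2Q}$, there is an absolute integer constant $c$ such that $B$ and all the $\Gamma_i$ have at most $m=N^{cQ}$ vertices.

Let $G$ be the complete graph on $m$ *branch nodes*, one of which is $r$, with every edge subdivided once. Then $\log n=\Theta(Q\log N)$ and $2H\le\log n$. The graph $G$ depends only on $N$ and $Q$.

*Test $i$* picks a uniformly random injection $\iota$ from the vertices of $\Gamma_i$ to the branch nodes, subject to mapping the root to $r$. Identifying vertices with their images, it sets
$$w(v)=\begin{cases}-\theta k & v=z,\\ -(t-1) & v\text{ is a set vertex},\\ 1 & v\text{ is an element vertex},\\ -n & v\text{ subdivides an edge that is not in }\Gamma_i,\\ 0&\text{otherwise.}\end{cases}$$
The test runs the estimator on $(G,w)$ and accepts if $Y>0$.

### 2.2 Analysis

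**Lemma 6.** If the formula is unsatisfiable, then no test accepts.

**Proof.** By (E1), it suffices to rule out a tree $S$ with $w(S)>0$. Such a tree contains no node of weight $-n$, so it corresponds to a connected subgraph of $\Gamma_i$. It contains an element vertex, and therefore it contains $z$. The trees added in step 4 are dead ends, so every element vertex of $S$ is adjacent in $\Gamma_i$ to a set vertex of $S$.

Suppose $S$ has $s$ set vertices. They span at least $s-\theta k$ edges of $F$, because deleting one endpoint of each spanned edge leaves an independent set. Hence $S$ has at most $ts-(s-\theta k)$ element vertices. This gives $w(S)\le0$. ∎

An injection $\varphi$ of $B$ into the branch nodes, mapping the root to $r$, determines a tree $T_\varphi$ of $G$ of depth $2H$, namely a subdivided copy of $B$. For uniformly random $\varphi$ and a vertex $y$ at level $i$ of $B$, define
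$$f_i=\mathbb E_\varphi\big[x^{T_\varphi}(\varphi(y))\big]\in[1/\alpha,1].$$
This does not depend on the choice of $y$. Indeed, composing $\varphi$ with a root-preserving automorphism of $B$ changes neither its distribution nor $T_\varphi$.

**Lemma 7.** If the formula is satisfiable, then in test $i$,
$$\mathbb E[Y]\ge k\big(tf_{i+1}-(t-1)f_i-\theta f_{i-j}\big)-\frac1{4n}.$$

**Proof.** Fix an independent set $I$ of size $k$. We define an embedding $\psi$ of $B$ in $\Gamma_i$. It is the identity on the vertices kept in step 1. It maps the $k$ descendants of $z$ at level $i$ onto $I$. It maps their children to the elements of $I$, which are distinct because $I$ is independent. It maps the remaining vertices into the trees of step 4.

The injection $\varphi=\iota\circ\psi$ is uniformly distributed, and $x^{T_\varphi}$ vanishes outside $T_\varphi$. The nodes of $T_\varphi$ with nonzero weight are the images of $z$, of $k$ fixed vertices at level $i$, and of $tk$ fixed vertices at level $i+1$. Thus
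$$\mathbb E_\iota[w\cdot x^{T_\varphi}]=-\theta kf_{i-j}-(t-1)kf_i+tkf_{i+1}.$$
The claim follows from (E2). ∎

**Lemma 8.** If $\alpha<(3\theta)^{-Q}$, then some $j\le i<H$ satisfies
$$tf_{i+1}>(t-1)f_i+2\theta f_{i-j}.$$

**Proof.** Suppose not. For $0\le q\le Q$, let $\mu_q=\max\{f_i:2qj\le i\le H\}$. For $q<Q$ and $(2q+1)j\le i<H$ we have $f_{i-j}\le\mu_q$, and hence
$$f_{i+1}-2\theta\mu_q\le(1-1/t)(f_i-2\theta\mu_q).$$
Iterate this starting at $i=(2q+1)j$. By (1), every $i\ge(2q+2)j$ has $f_i\le2\theta\mu_q+\theta\mu_q$. Thus $\mu_{q+1}\le3\theta\mu_q$, and $f_H\le(3\theta)^Q<1/\alpha$, a contradiction. ∎

**Proof of Theorem 1.** Suppose that the estimator has loss $\alpha<(3\theta)^{-Q}$ on $G$. In particular, $\alpha\le t^Q\le n$. If the formula is satisfiable, the index $i$ of Lemma 8 gives
$$\mathbb E[Y]\ge\frac{k\theta}{\alpha}-\frac1{4n}\ge\frac3{4n}.$$
Since $Y\le n$, test $i$ accepts with probability at least $3/(4n^2)$. Together with Lemma 6, this shows that running every test $O(n^2)$ times decides satisfiability with one-sided error.

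It remains to choose $Q$. For large $N$,
$$(3\theta)^{-Q}\ge(\log N)^{\epsilon Q/3}. \tag{2}$$

For part 1, suppose that the loss is at most $(\log n)^a$, and take $Q=\lceil3(a+1)/\epsilon\rceil$. Then $n$ is polynomial in $N$, and (2) exceeds the loss for large $N$. So 3SAT is in BPP.

For part 2, suppose that the running time is at most $2^{(\log n)^a}$ with $a\ge1$, and take $Q=\lceil N^{\gamma/(2a)}\rceil$. All the tests together take time $2^{o(N^\gamma)}$. Moreover, $\log\log n=\Theta(\log N)$ and $Q=\Theta(\log n/\log\log n)$. The right side of (2) is therefore at least $n^{c'\lambda(n)}$ for a constant $c'>0$. A loss smaller than this for all large $n$ would contradict Hypothesis H. ∎

## 3 Exact Packings of Shallow Trees

In this section we prove Theorem 2. The top-down sampling follows Garg, Konjevod, and Ravi (2000), and the conditional constraints are in the spirit of Rothvoß (2011). Lowering a probability to a prescribed value with an extra coin is a standard device (see Alaei (2011)). The main task is to resolve competing attempts to include the same node, while losing only a small amount at each step.

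### 3.1 The Linear Program

Put $p=\min\{1/4,L/D\}$. A *block* is a rooted subtree of $G$, with an arbitrary top node, that has at most $bD$ nodes.

A *chain* $C$ of length $|C|=h\le L$ is a sequence of pairwise disjoint blocks $X_0=\{r\},X_1,\dots,X_h$. For each $g\ge1$ it also specifies an edge from $X_{g-1}$ to the top of $X_g$. These blocks and edges form a subtree rooted at $r$. Write $X(C)=X_h$, and let $\mathrm{dep}(C,v)$ be the depth of $v$ in that subtree. Write $C'\succ C$ if $C$ is a proper prefix of $C'$. Let $C_0$ be the chain of length $0$.

There are $n^{O(bDL)}$ chains. We let $K$ be the projection onto $x$ of the system
$$\begin{aligned}
&z_{C_0}=1,\qquad z\ge0,\\
&\sum_{C'\succ C:\ v\in X(C')}z_{C'}\le z_C &&\forall C,\ \forall v\in V, &&(3)\\
&x(v)=\sum_{C:\ v\in X(C)}p^{|C|}(1-2p)^{\mathrm{dep}(C,v)}z_C\quad&&\forall v\in V. &&(4)
\end{aligned}$$

**Lemma 9.** $K$ satisfies (P2) for depth $D$ with $\alpha=(e^4/p)^L$.

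**Proof.** Let $T$ have depth at most $D$, and take a breadth-first spanning tree of $G[T]$. The *class* of $v\ne r$ is $\lfloor\log_b s\rfloor$, where $s$ is the number of nodes in the subtree of $v$. Split the spanning tree, without $r$, into maximal connected pieces of equal class.

The leaves of a piece of class $i$ have disjoint subtrees of size at least $b^i$. All of these lie in a subtree of size less than $b^{i+1}$. So the piece has fewer than $b$ leaves and at most $bD$ nodes, and it is a block. Classes do not increase along a path from $r$. Each piece is therefore the last block of a chain of pieces of length at most $L$.

Set $z=1$ on these chains and on $C_0$, and $z=0$ elsewhere. The pieces are disjoint, so (3) holds. By (4), $x$ vanishes outside $T$, and for $v\in T$,
$$1\ge x(v)\ge p^L(1-2p)^D\ge p^Le^{-4pD}\ge(p/e^4)^L. \qquad ∎$$

### 3.2 The Packing

Fix a feasible $z$. By (3), $z$ does not increase when a chain is extended, so we may discard all chains with $z_C=0$.

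For each $C\ne C_0$, let $C^-$ be $C$ without its last block. Toss an independent coin for $C$ that succeeds with probability $pz_C/z_{C^-}$. A chain is *active* if the coins of all its prefixes of positive length, including itself, succeed. Thus $C$ is active with probability $p^{|C|}z_C$.

A *copy* of a node $v$ is a pair $y=(C,v)$ with $v\in X(C)$. The copies form a tree rooted at $(C_0,r)$. The parent of $(C,v)$ is the copy, in $C$ or $C^-$, of the parent of $v$ in the chain.

The copy $(C,v)$ is *contested* if some active chain $C'\ne C$ with $|C'|\ge|C|$ has $v\in X(C')$. Giving priority to longer chains makes the probability of this event a geometric sum.

For $y=(C,v)$, let $s_y$ be the probability, given that $C$ is active, that neither $y$ nor any ancestor of $y$ is contested. At the root, $s_y=1$.

**Lemma 10.** If $y'$ is the parent of $y$, then $s_y\ge(1-2p)s_{y'}$.

**Proof.** Let $y=(C,v)$ and $h=|C|$. Condition on $C$ being active. The remaining coins are still independent.

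The blocks of a chain are disjoint, so a chain $C'$ that can contest $y$ is neither a prefix nor an extension of $C$. Let $C_g$, of length $g<h$, be their longest common prefix. Then $C'$ is active with probability
$$p^{|C'|-g}\frac{z_{C'}}{z_{C_g}}\le p^{h-g}\frac{z_{C'}}{z_{C_g}}.$$
Apply (3) to $C_g$ and $v$ for each $g$. It follows that $y$ is contested with probability at most $\sum_{g<h}p^{h-g}\le2p$.

The event that no proper ancestor of $y$ is contested has probability $s_{y'}$. This is the definition if $y'$ belongs to $C$. If $y'$ belongs to $C^-$, note that the coin of $C$ affects only $C$ and its extensions. Their last blocks avoid all blocks of $C^-$, so they cannot contest a proper ancestor of $y$.

This event and the event that $y$ is not contested are both decreasing in the coins. By the inequality of Harris (1960), decreasing events in a product space are nonnegatively correlated. The lemma follows. ∎

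**Proof of Theorem 2.** Independently *keep* each non-root copy $y$ with probability $(1-2p)s_{y'}/s_y$, which is at most $1$ by Lemma 10. The root is always kept. *Select* a copy if its chain is active, and it and all its ancestors are kept and uncontested. Output the nodes that have a selected copy.

The parent of a selected copy is selected, so the output is a tree. The keeping probabilities telescope, so $y=(C,v)$ is selected with probability
$$p^{|C|}z_C\cdot s_y\cdot\frac{(1-2p)^{\mathrm{dep}(C,v)}}{s_y}.$$
If two copies of $v$ have active chains, then at least one of them is contested. Hence at most one copy of $v$ is selected. Summing over the copies and using (4), we get $\ell(v)=x(v)$. This proves exactness, and Lemma 9 gives the loss.

Each $s_y$ is the conditional probability that no chain in an explicit list is active. It is computed by one bottom-up pass over the prefix tree of the chains, so sampling is efficient.

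Finally, for $D=O(\log n)$ take $b=\lceil\log n\rceil$. Then $L=\Theta(\log n/\log\log n)$ and $D/L=O(\log\log n)$. The loss is $n^{O(\lambda(n))}$, and the size is $n^{O(\log^3n)}$. ∎

## 4 Constant Windows and Linear Programs

Both parts of Theorem 3 use recursive composition, a familiar way to amplify hardness (see Halperin and Krauthgamer (2003)).

Let $\Gamma$ be a graph with a root, called its *hub*, and at least four designated non-root nodes, called *ports*. Start with one copy of $\Gamma$, whose hub is $r$. Make each port the hub of a new copy, and repeat until there are $H$ generations of copies, numbered $0,\dots,H-1$. Call the resulting graph $\Gamma^H$.

Every tree of $\Gamma^H$ meets each copy in the empty set or in a tree of $\Gamma$. For a tree $S$ of $\Gamma$, let $S^H$ be the tree that takes $S$ in the first copy and in every copy whose hub it reaches. If $S$ has depth two, then $S^H$ has depth at most $2H\le\log n$.

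We will have $|\Gamma|=N^{O(1)}$ and $H=N^{\Theta(1)}$. Since $4^H\le n\le N^{O(H)}$, this gives
$$2^H=n^{\Omega(1/\log\log n)}. \tag{5}$$

### 4.1 Constant Windows

We may take $\omega$ to be an integer. Put $\rho=8\omega^2$. By Trevisan (2001), there is a constant $\Delta>\rho$ for which the following problem is NP-hard. Given $k$ and a set system whose sets have size at most $\Delta$, distinguish the case that $k$ sets cover the universe from the case that no $2\rho k$ sets do.

We may assume that there are at least $k$ sets, that they jointly cover the universe, and that the universe has size $u$ with $4\le u\le\Delta k$. Put $\eta=\rho/\Delta$. In the negative case, any family of at most $\rho k$ sets misses more than $\rho k\ge\eta u$ elements. Hence, for every $s$, the fraction covered by $s$ sets is at most
$$1-\eta+\frac{\eta s}{\rho k}. \tag{6}$$

Let $\Gamma$ be the incidence graph of the set system, together with a hub adjacent to all the sets. The ports are the elements. Fix a constant $J$ with $(1-\eta)^J\le1/(8\omega)$. Let $G=\Gamma^H$ with $H=QJ$.

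We define three families of linear functions of $x$.

- Let $a_h(x)$ be the average of $x$ over the $u^h$ hubs of generation $h$. The elements of the last copies count as generation $H$.
- Let $s_h(x)$ be the sum of $x$ over the sets in the copies of generation $h$, divided by $ku^h$.
- For $0\le h\le H-J$, let
$$R_h=(1-\eta)^Ja_h+\frac1\rho\sum_{i=0}^{J-1}\eta(1-\eta)^{J-1-i}s_{h+i}.$$

In the negative case, (6) shows that every load vector satisfies $a_{h+1}\le(1-\eta)a_h+\eta s_h/\rho$. Iterating gives $a_{h+J}\le R_h$. By (P1), each objective $a_{h+J}-\omega R_h$ is then nonpositive on $K$.

In the positive case, let $S$ consist of the hub, a cover of $k$ sets, and all the elements. Let $x$ be the point that (P2) gives for $S^H$. Let $\ell$ be the load vector that (P1) gives for $x$. The vector $\ell$ is supported on $S^H$, and no set has a larger load than its hub. Therefore
$$s_h(x)\le\omega s_h(\ell)\le\omega a_h(\ell)\le\omega a_h(x).$$
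With $\mu_h=\max_{h'\ge h}a_{h'}(x)$, it follows that $R_h(x)\le\mu_h/(4\omega)$.

Suppose that $\alpha<2^Q$. If $a_{h+J}(x)\le2\omega R_h(x)$ for all $h$, then $\mu_{h+J}\le\mu_h/2$ for all $h$. This gives $a_H(x)\le2^{-Q}<1/\alpha$, contrary to (P2). So for some $h$,
$$a_{h+J}(x)-\omega R_h(x)>\frac{a_{h+J}(x)}2\ge\frac1{2\alpha}>\frac1{2n}.$$

Thus at most $H$ calls to the scheme distinguish the two cases. Let $N$ be the size of the 3SAT formula behind the set system. If the scheme runs in time $2^{(\log n)^a}$ with $a\ge1$, take $Q=\lceil N^{\gamma/(2a)}\rceil$. The total time is $2^{o(N^\gamma)}$. Hypothesis H and (5) now give part 1 of Theorem 3. ∎

### 4.2 Linear Programs

We use Corollary 1.3 of Kothari, Meka, and Raghavendra (2017). It implies that, for some $\gamma'>0$ and all large $N$, every linear programming relaxation of Max-3SAT on $N$ variables with integrality gap at most $1.1$ has size at least $2^{N^{\gamma'}}$. In their model the feasible region depends only on $N$, and the instance determines the objective.

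Let $\Gamma$ have a hub adjacent to $2N$ literal nodes. Add a node for each variable, adjacent to its two literals. Add a node for each possible clause, adjacent to its literals. All nodes except the hub are ports. For an assignment $\sigma$, let $S_\sigma$ consist of the hub, the true literals, all variable nodes, and the satisfied clauses.

Put $\delta=1/100$ and $G=\Gamma^H$. Suppose that $K$ is exact, is described using $s$ inequalities, and has loss $\alpha\le(1-\delta)^{-H}$.

Fix $\sigma$, and let $x$ be the point that (P2) gives for $S_\sigma^H$. Some copy $g$, whose hub lies in $S_\sigma^H$, satisfies
$$x(v)\ge(1-\delta)\,x(\text{hub of }g)\qquad\text{for all nodes }v\text{ of }S_\sigma\text{ in }g. \tag{7}$$
Otherwise, descending $H$ times from $r$ to a violating node would reach a node of $S_\sigma^H$ with value less than $(1-\delta)^H\le1/\alpha$.

Let $P$ be the set of vectors $y=\sum_g\nu_g\,x^g|_g$ with $y(\text{hub})=1$. Here $g$ ranges over the copies, $\nu_g\ge0$, $x^g\in K$, and $|_g$ denotes restriction to copy $g$. By exactness, every $y\in P$ is a load vector of $\Gamma$. Since $K$ is bounded, homogenizing its inequalities once for each $g$ describes $P$ with $O(ns)$ inequalities.

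Let $W$ be the set of vectors $q\in[0,1]^{\text{clauses}}$ for which some $y\in P$ satisfies the following constraints:

- $y(v)\ge1-\delta$ for every variable node $v$;
- $y(l)+y(\bar l)\le1$ for every pair of opposite literals;
- $y(c)\ge(1-\delta)q_c$ for every clause $c$.

Scaling $x|_g$ in (7) shows that $W$ contains the indicator vector of the clauses satisfied by $\sigma$. So $W$ is a relaxation of Max-3SAT.

Conversely, let $q\in W$, and sample a tree of $\Gamma$ with the corresponding load vector $y$. A variable node can be present only together with one of its literals. Hence both literals of a given variable are present with probability at most $\delta$. Set a variable to true exactly when its positive literal is present. Then clause $c$ is satisfied with probability at least $y(c)-3\delta\ge q_c-4\delta$. At least half the clauses of any instance can be satisfied, so the integrality gap of $W$ is at most $1+8\delta<1.1$.

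If $s\le2^{(\log n)^a}$ with $a\ge1$, take $H=\lceil N^{\gamma'/(2a)}\rceil$. Then $W$ has size $2^{o(N^{\gamma'})}$, a contradiction. Hence $\alpha>(1-\delta)^{-H}$, and (5) gives part 2 of Theorem 3. ∎

## 5 Truthful Mechanisms

The next lemma uses the convexity of a truthful agent's utility, as in Rochet (1987).

**Lemma 11.** Consider a truthful-in-expectation mechanism for one agent, with loss $\alpha$ for depth $\log n$. The weight of the tree that it selects is an estimator with loss $\alpha$.

**Proof.** Property (E1) is immediate. Let $\ell_w$ be the load vector of the outcome on report $w$, and let $U(w)$ be the expected utility of a truthful agent. Truthfulness says that
$$U(w')\ge U(w)+(w'-w)\cdot\ell_w\qquad\text{for all rational }w,w'. \tag{8}$$
The supremum of the right side over $w$ extends $U$ to a convex Lipschitz function on $\mathbb R^V$. Put $h=U-U(0)$. Taking $w'=0$ in (8) gives $w\cdot\ell_w\ge h(w)$.

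Next, apply (8) along the points $iw/q$ for $i=0,\dots,q$. Since $\beta$ is positively homogeneous, the welfare guarantee gives $w\cdot\ell_{iw/q}\ge\beta(w)$ for $i\ge1$. Therefore
$$h(w)\ge\frac1q\sum_{i=0}^{q-1}w\cdot\ell_{iw/q}\ge\frac{q-1}q\beta(w)-\frac{\|w\|_1}q.$$
Letting $q\to\infty$ and using continuity, we get $h\ge\beta$ on $\mathbb R^V$.

Fix a tree $T$ of depth at most $\log n$, and let $A=\{x:\chi^T/\alpha\le x\le\chi^T\}$. Then
$$\min_{x\in A}w\cdot x=w^+(T)/\alpha-w^-(T)\le h(w)$$
for all $w$. The set $A$ is compact and convex, and $h(w)-w\cdot x$ is convex in $w$ and linear in $x$. The minimax theorem of Sion (1958) gives
$$\max_{x\in A}\inf_w\big(h(w)-w\cdot x\big)=\inf_w\max_{x\in A}\big(h(w)-w\cdot x\big)\ge0.$$
A maximizer $x^T$ satisfies $w\cdot\ell_w\ge h(w)\ge w\cdot x^T$ for all reports $w$. This is (E2). ∎

**Proof of Theorem 4.** The proof in Section 2 applies to every estimator, so Lemma 11 gives the lower bounds.

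For the upper bound, maximize the reported welfare over the set $K$ of Theorem 2. Sample the packing of the optimal point, and charge the Vickrey–Clarke–Groves payments for the range $K$. By exactness, each agent's expected value equals her value for the chosen point of $K$. The mechanism is therefore truthful in expectation. By (P2), its expected welfare is at least $\beta(w)$. ∎

## 6 Concluding Remarks

Our bounds match for logarithmic depth and quasi-polynomial time. They do not determine the optimal loss for unrestricted depth or for polynomial time.

For comparison, loss $n$ is achievable in polynomial time at all depths. Consider nonnegative arc values on the bidirected graph with at most one unit leaving $r$. Require that the inflow $x(v)$ of each other node be at least its outflow, and at most the minimum directed cut from $r$ to $v$. The arborescence packing theorem of Bang-Jensen, Frank, and Jackson (1995) realizes every such $x$ exactly. Averaging the root paths of a spanning tree of $T$ gives (P2). It remains open whether an exact polynomial time scheme can have loss $n^{o(1)}$.
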